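# Sharp source conditions for Hansen–Jagannathan inference with many assets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much regularity is needed for $\sqrt T$ inference on a misspecified linear stochastic discount factor (SDF) when the number of test assets is unrestricted. Carrasco and Nokho (2026) prove asymptotic normality when betas and pricing errors lie in the range of $\Sigma^2$, where $\Sigma$ is the normalized covariance matrix of returns. Under their moment and mixing conditions, a new estimator attains the same limit with any exponent above 1. If either exponent is below 1, no estimator is uniformly $\sqrt T$-consistent.

More generally, let the two exponents be $a$ and $b$, and let the data have $q$ moments and strong mixing coefficients of order $l^{-\vartheta}$. We show that the frontier for $\sqrt T$ inference is
$$\min(a,1)+\min(b,1)=1+\frac{1+1/\vartheta}{2(1-2/q)}.$$
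We also obtain the minimax rate, up to logarithms, on both sides of this frontier.

**Keywords:** asset pricing, misspecification, regularization, source condition, strong mixing, minimax rate

**JEL Codes:** C12, C14, G12

## 1 Introduction

The distance of Hansen and Jagannathan (1997), or HJ distance, assigns a pseudo-true parameter to an asset pricing model even when the model is false. For a fixed set of excess returns, Kan and Robotti (2008) give the limiting distribution of its sample counterpart. With many assets, the parameter depends on the inverse of a nearly singular covariance matrix. Some restriction is then needed on the weight that betas and pricing errors place on its small eigenvalues.

Carrasco and Nokho (2026), hereafter CN, impose such a restriction in the form of a source condition. Their main result, Proposition 2, states that a Tikhonov estimator is $\sqrt T$-consistent and asymptotically normal if betas and pricing errors belong to the range of $\Sigma^2$. It requires no relation between the number of assets $N$ and the sample size $T$, and it allows strongly mixing data with slightly more than four moments. We keep these features and ask how far the source condition can be weakened.

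We make three contributions. First, we construct an estimator that has the limiting distribution found by CN under much weaker source conditions, and we give a consistent estimator of its variance. With a common exponent for betas and pricing errors, the value 2 falls to a threshold between $3/4$ and $1$ that depends explicitly on the tails and the mixing rate. Second, we find the minimax rate up to logarithms for every pair of exponents above $1/2$, which shows that no estimator can lower the threshold. Third, we prove that no single procedure is $\sqrt T$-consistent on all the classes where that rate is attainable.

The problem belongs to the literature on bilinear forms in an inverse covariance matrix. For independent data, the higher-order influence functions of Robins et al. (2008) and Liu et al. (2017) give $\sqrt T$ inference in dimension nearly as large as $T$. The recent version of Liu et al. (2026) assumes bounded variables, a well-conditioned covariance matrix and dimension $O(T/\log^3T)$. Kong and Valiant (2018) and Hong, Li, and Pan (2026) obtain consistency for $N>T$, also under independence. Bennett et al. (2023) show, for independent data, that a strong source condition on one nuisance function can compensate for a weak condition on the other. In our setting, compensation stops at exponent 1. For dependent data, Semenova et al. (2023) and Ciganovic, D'Amario, and Tancioni (2026) develop cross-fitting under accuracy conditions on the nuisance estimators. Blanchard and Zadorozhnyi (2019) and Mollenhauer et al. (2025) study regularized regression under dependence and under heavy-tailed noise, respectively. To our knowledge, the joint effect of tails and dependence on the source threshold for a bilinear form has not been determined before.

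Section 2 states the assumptions. Section 3 defines the estimator and gives its distribution. Section 4 establishes optimality, and Section 5 concludes. Appendix A lists the published inequalities that we use, and all proofs are in the supplementary appendix.

## 2 The misspecified pricing model

### 2.1 Pricing errors and assumptions

Let $r_t$ contain $N$ excess returns and $f_t$ contain $K$ factors. The number $K$ is fixed, while $N$ and the law of the data may change arbitrarily with $T$. A tilde denotes a variable minus its expectation. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$. Put
$$x_t=r_t/\sqrt N,\qquad \mu=Ex_t,\qquad \Sigma=\operatorname{Var}(x_t),\qquad B=\operatorname{Cov}(x_t,f_t),\qquad A=B'\Sigma^{-1}B .$$
The pseudo-true parameter, the normalized pricing errors and the squared HJ distance are
$$\theta_{HJ}=A^{-1}B'\Sigma^{-1}\mu,\qquad \alpha=\mu-B\theta_{HJ},\qquad \delta^2=\alpha'\Sigma^{-1}\alpha .$$
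The associated SDF is $y_t=1-\tilde f_t'\theta_{HJ}$, and $B'\Sigma^{-1}\alpha=0$. None of the constants below depends on $N$ or $T$.

**Assumption 1.** *(i) The process $(x_t,f_t)$ is strictly stationary, and $\|x_t\|_q+\|f_t\|_q\le M$ for some $4<q<\infty$.*

*(ii) Its strong mixing coefficients are bounded by a fixed nonincreasing sequence $\alpha_x(l)\le Ml^{-\vartheta}$, where $1<\vartheta<\infty$ and*
$$\kappa:=\frac{1+1/\vartheta}{1-2/q}\le 2 .$$

The index $\kappa\in(1,2]$ combines tails and persistence. CN assume $q=4+2\rho$ moments and
$$\sum_{l\ge1}\alpha_x(l)^{1-4/q}<\infty . \tag{1}$$
We read their mixing condition as applying to the whole vector, which is how their proofs use it. By monotonicity, (1) implies Assumption 1(ii) with $\vartheta=q/(q-4)$, that is, with $\kappa=2$.

**Assumption 2.** *$\Sigma$ is nonsingular, $\lambda_{\min}(A)\ge1/M$, and for some $a,b>1/2$,*
$$\|\Sigma^{-a}B\|+\|\Sigma^{-b}\alpha\|\le M .$$

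Assumption 3 of CN corresponds to $a=b=2$. The value $a=1$ bounds the weights $\Sigma^{-1}B$ of the factor-mimicking portfolios, and the limiting value $b=1/2$ only bounds $\delta$. We write
$$\bar a=\min(a,1),\qquad \bar b=\min(b,1),\qquad \sigma=a+b-1 .$$

We impose no factor structure. CN also require the covariance matrix $\Sigma_\epsilon$ of the residuals of $r_t$ on $f_t$ to have largest eigenvalue $o(N)$. For $b\ge1$, that requirement forces $\delta^2\le\|\Sigma^{-1}\alpha\|^2\lambda_{\max}(\Sigma_\epsilon)/N\to0$. Dropping it allows misspecification that does not vanish.

### 2.2 Overview of the argument

An informal calculation explains the role of $\kappa$. Under Assumption 1, a regime of probability $p$ may generate returns of size $p^{-1/q}$ and last $p^{-1/\vartheta}$ periods. It adds $\tau=p^{1-2/q}$ to the variance of a portfolio, and it is entered about $Tp^{1+1/\vartheta}=T\tau^\kappa$ times in the sample. Eigenvalues below $T^{-1/\kappa}$ therefore cannot be learned. A direction with eigenvalue $\tau$ can contribute $\tau^{\sigma}$ to $B'\Sigma^{-1}\alpha$. For $a,b\le1$, this suggests that $\sqrt T$ inference requires $2\sigma\ge\kappa$.

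Reaching this bound means regularizing at a level near $T^{-1/\kappa}$. At that level, the usual bound on the product of two estimation errors is too large. Our estimator is built so that the difficult remainder terms are products of matrices computed from separate periods and multiplied in chronological order. Strong mixing is enough to treat the factors of such a product as independent, whatever the dimension.

## 3 Recursive estimator of the SDF parameter

### 3.1 Construction

Let $G=[\mu,B]$. Both $\theta_{HJ}$ and $\delta^2$ are functions of $Q=G'\Sigma^{-1}G$.

Set $L=\lceil\log T\rceil$, $J=L^2+8L$ and $n=\lfloor T/J\rfloor$. Divide the first $nJ$ dates into $J$ consecutive folds of length $n$. Let $\hat G_j$ and $\hat\Sigma_j$ be the sample versions of $G$ and $\Sigma$ on fold $j$, with covariances centered at the fold means and divided by $n$. For $\gamma>0$, put $\hat V_j=\hat\Sigma_j+\gamma I$. For each $k$ in $\mathcal K=\{4L+1,\dots,4L+L^2\}$, proceed as follows.

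**Step 1.** Start from $X_k^-=X_k^+=0$. For each sign and for $i=L,L-1,\dots,1$, update
$$X_k^\pm\leftarrow X_k^\pm+\hat V_{k\pm(4i-2)}^{-1}\left(\hat G_{k\pm4i}-\hat V_{k\pm4i}X_k^\pm\right). \tag{2}$$
This gives two estimates of $(\Sigma+\gamma I)^{-1}G$, one from the past of fold $k$ and one from its future.

**Step 2.** Evaluate them on fold $k$:
$$\hat Q_k(\gamma)=X_k^{-\prime}\hat G_k+\hat G_k'X_k^+-X_k^{-\prime}\hat V_kX_k^+ .$$

**Step 3.** For a fixed integer $m\ge1$, let $\hat Q_k$ be the symmetric part of $\sum_{i=1}^m(-1)^{i-1}\binom mi\hat Q_k(i\gamma)$.

Finally, define
$$\hat Q=\frac1{L^2}\sum_{k\in\mathcal K}\hat Q_k=\begin{bmatrix}\hat Q_{00}&\hat Q_{10}'\\ \hat Q_{10}&\hat A\end{bmatrix},\qquad \hat\theta=\hat A^{-1}\hat Q_{10},\qquad \hat\delta^2=\hat Q_{00}-\hat Q_{10}'\hat\theta ,$$
with $\hat\theta=0$ if $\hat A$ is singular.

Each ingredient has a precedent. Step 1 is iterative refinement with a fresh preconditioner, as in Pilanci and Wainwright (2016). Step 2 is the double cross-fitting of Newey and Robins (2018), with neighboring folds left out as in Semenova et al. (2023). Step 3 is Richardson extrapolation.

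### 3.2 Asymptotic distribution

**Assumption 3.** *Either (i) $\bar a+\bar b>1+\kappa/2$, or (ii) $\kappa=2$, $a>1$, $b>1$ and (1) holds.*

Let $f_t^*=B'\Sigma^{-1}\tilde x_t$ and $u_t=\alpha'\Sigma^{-1}\tilde x_t$. Define
$$h_t=f_t^*y_t+(\tilde f_t-f_t^*)u_t+A\theta_{HJ},\qquad \Omega_T=A^{-1}\Big(\sum_{l=-\infty}^\infty E[h_0h_l']\Big)A^{-1}.$$

**Proposition 1.** *Let Assumptions 1–3 hold, and let*
$$\gamma\ge L^8T^{-1/\kappa},\qquad T\gamma^{2\min(\sigma,m)}\to0 . \tag{3}$$
*Then the following hold as $T\to\infty$, with no restriction on $N$.*

1. *$\sqrt T(\hat\theta-\theta_{HJ})=A^{-1}T^{-1/2}\sum_{t=1}^Th_t+o_p(1)$.*
2. *If $\Omega_T\to\Omega$, then $\sqrt T(\hat\theta-\theta_{HJ})\xrightarrow{d}\mathcal N(0,\Omega)$.*
3. *If Assumption 3 and (3) also hold with $(a,b)$ replaced by $(b,b)$, then*
$$\sqrt T(\hat\delta^2-\delta^2)=T^{-1/2}\sum_{t=1}^T(2u_ty_t-u_t^2+\delta^2)+o_p(1).$$
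*The right side is asymptotically normal whenever its long-run variance converges.*

Assumption 3 implies $2\sigma>\kappa$, so $m=2$ and $\gamma=L^8T^{-1/\kappa}$ always satisfy (3).

Substituting $\epsilon_t=\tilde r_t-\beta\tilde f_t$ in Proposition 2 of CN shows that their influence function equals $A^{-1}h_t$. The weaker conditions therefore cost nothing in asymptotic variance. Their case $a=b=2$ falls under Assumption 3(ii).

When $a=b$, Assumption 3(i) holds if $\kappa<2$ and $a>1/2+\kappa/4$. This threshold is $7/8$ for $q=\vartheta=8$, and it tends to $3/4$ as $q$ and $\vartheta$ grow. Applying part 3 to two models also gives the normal limit for the difference of their squared HJ distances.

### 3.3 Long-run variance estimator

The folds provide a batch-means estimator in the manner of Carlstein (1986):
$$\hat g_k=\hat A^{-1}[0,I_K]\,\hat Q_k\,(1,-\hat\theta')',\qquad \hat\Omega=\frac n{L^2}\sum_{k\in\mathcal K}\hat g_k\hat g_k' .$$

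**Proposition 2.** *Under Assumptions 1–3 and (3), $\hat\Omega-\Omega_T\xrightarrow{P}0$.*

When $\Omega$ is nonsingular, the usual $t$ and Wald tests of whether factors are priced are thus asymptotically valid. No further moment or mixing condition is needed.

## 4 Optimality of the source conditions

### 4.1 Minimax rate

Fix any sequence $N_T\ge K+1$. Let $\mathcal P_T$ be the set of laws with $N_T$ assets that satisfy Assumptions 1 and 2 with $\alpha_x(l)=Ml^{-\vartheta}$. Put
$$\eta=\kappa+2(a-1)_++2(b-1)_+,\qquad \varrho=\min\Big\{\frac12,\ \frac{\sigma}{\eta}\Big\}.$$

**Proposition 3.**

1. *With $m\ge\sigma$ and $\gamma=L^8T^{-1/\eta}$,*
$$\sup_{P\in\mathcal P_T}P\left(\|\hat\theta-\theta_{HJ}\|>L^{8\sigma+1}T^{-\varrho}\right)\to0 .$$
2. *If $M$ exceeds a constant depending only on $(q,\vartheta,a,b,K)$, there is $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_T}P\left(\|\check\theta-\theta_{HJ}\|\ge cT^{-\varrho}\right)\ge\frac25,$$
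*where the infimum is over all estimators.*

We have $\varrho<1/2$ exactly when $\bar a+\bar b<1+\kappa/2$. The threshold in Assumption 3(i) therefore cannot be lowered. In the setting of CN, the conclusion is as follows.

**Corollary 1.** *Consider the laws that satisfy Assumption 1(i), Assumption 2 and (1).*

1. *If $\min(a,b)>1$, Propositions 1 and 2 apply with $\kappa=2$.*
2. *If $\min(a,b)=1$, a uniformly $\sqrt T$-consistent estimator exists. Propositions 1 and 2 apply if $\alpha_x(l)=O(l^{-\vartheta})$ for some $\vartheta>q/(q-4)$.*
3. *If $\min(a,b)<1$, there are a constant $M$ and a sequence $\alpha_x$ satisfying (1) for which no estimator is uniformly $\sqrt T$-consistent, however large the other exponent is.*

### 4.2 Limits on the choice of the regularization parameter

Condition (3) uses prior information on $\kappa$ or $\sigma$. The next result shows that no data-driven rule can dispense with such information entirely.

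**Proposition 4.** *Let $3/4<\omega<1$, and let $(q,\vartheta)$ be such that $4-2/\omega<\kappa<2$. There are two sequences of laws with the following properties.*

1. *The first is i.i.d. Gaussian and satisfies Assumptions 1–3 with $a=b=\omega$ and sufficiently large moment and mixing exponents.*
2. *The second satisfies Assumptions 1–3 with $a=b=1$ and the given $(q,\vartheta)$.*
3. *No estimator is $\sqrt T$-consistent along both.*

## 5 Conclusion

Inference on a misspecified SDF with many assets needs much less regularity than the range of $\Sigma^2$. The required amount is governed by one index, $\kappa$, which measures how much variance can be hidden in rare and persistent regimes.

Three questions remain open. The two bounds in Proposition 3 differ by a logarithmic factor. On the frontier $\bar a+\bar b=1+\kappa/2$, we prove asymptotic normality only under Assumption 3(ii). Finally, the number of folds and the logarithmic factors were chosen to simplify the proofs, and their calibration for samples of realistic length has not been studied.

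## 6 Appendix A: Inequalities used in the proofs

**Covariance inequality** (Dehling and Philipp, 1982). Let $X$ and $Y$ take values in a separable Hilbert space. Suppose $X$ depends on dates up to $t$ and $Y$ on dates from $t+l$ onward. For $2<p\le\infty$ and an absolute constant $C$,
$$|E\langle X,Y\rangle-\langle EX,EY\rangle|\le C\alpha_x(l)^{1-2/p}\|X\|_p\|Y\|_p . \tag{A1}$$
For matrices, we apply this with the Frobenius inner product and its norm $\|\cdot\|_F$.

**Interpolation with change of measure** (Stein and Weiss, 1958). Suppose a complex linear map has norm at most $C_0$ from the weighted space $\ell^2(w)$ to $L^2$, and at most $C_1$ from $\ell^2$ to $L^q$. For $0\le t\le1$ and $1/p=(1-t)/2+t/q$, it has norm at most $C_0^{1-t}C_1^t$ from $\ell^2(w^{1-t})$ to $L^p$.

**Trace inequality** (a consequence of Lieb's concavity theorem; see Tropp, 2011). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
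$$E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp\left(H+\log Ee^X\right). \tag{A2}$$

## 7 Supplementary Appendix

Throughout, $T$ is large, and $C$ denotes constants that do not depend on $N$, $T$, $\gamma$ or the particular law. Assumptions 1 and 2 are in force in all lemmas. For a function $Y_t$ of $(x_t,f_t)$, let $[Y]_j$ be its average over fold $j$ minus its expectation. For $0<\gamma\le1$, put
$$V=\Sigma+\gamma I,\qquad z_t=V^{-1/2}\tilde x_t,\qquad S_j=V^{-1/2}\hat V_jV^{-1/2}=I+[zz']_j-[z]_j[z]_j' .$$
Then $Ez_tz_t'\preceq I$ and $\|z_t\|_q\le C\gamma^{-1/2}$.

We have $\|\Sigma\|\le C$ and $\|B\theta_{HJ}\|\le\|\mu\|+\|\alpha\|\le C$. Hölder's inequality in an eigenbasis of $\Sigma$ gives
$$M^{-1/2}\|\theta_{HJ}\|\le\|\Sigma^{-1/2}B\theta_{HJ}\|\le\|B\theta_{HJ}\|^{1-\frac1{2a}}\|\Sigma^{-a}B\theta_{HJ}\|^{\frac1{2a}}\le C\|\theta_{HJ}\|^{\frac1{2a}} .$$
Since $a>1/2$, it follows that $\|\theta_{HJ}\|\le C$.

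For $s\in[1/2,1]$, define $p(s)\in[2,q]$ by $1/p(s)=1-s+(2s-1)/q$. Call $(a_0,b_0)\in[1/2,1]^2$ a *critical pair* if $a_0+b_0=1+\kappa/2$. Every critical pair satisfies
$$\frac1{p(a_0)}+\frac1{p(b_0)}=\frac1{p_*},\qquad\text{where } 1-\frac2{p_*}=\frac1\vartheta . \tag{4}$$

### 7.1 Proof of Proposition 1

We first establish five lemmas.

**Lemma 1.** *Let $s\in[1/2,1]$.*

1. *For $v\in\mathbb R^N$, $\|v'\tilde x_t\|_{p(s)}\le C\|\Sigma^{1-s}v\|$.*
2. *For an orthogonal projection $\Pi$ of rank $i$, $\|\Pi z_t\|_{p(s)}\le Ci^{1-s}\gamma^{1/2-s}$.*
3. *If $Y_t$ is a vector function of $(x_t,f_t)$ and $\bar Y$ is its average over $n'\le T$ consecutive dates, then $E\|\bar Y-EY_t\|^2\le C(L/n')\|Y_t\|_{p_*}^2$.*

**Proof of Lemma 1.** We have $\|v'\tilde x_t\|_2=\|\Sigma^{1/2}v\|$ and $\|v'\tilde x_t\|_q\le C\|v\|$, also for complex $v$. Part 1 is the Stein–Weiss theorem with interpolation parameter $2s-1$ and the eigenvalues of $\Sigma$ as weights.

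Part 2 follows from $\|\Pi z_t\|_2^2\le i$ and $\|\Pi z_t\|_{p(s)}\le\|\Pi z_t\|_2^{2-2s}\|z_t\|_q^{2s-1}$.

Part 3 follows from (A1) and $\sum_{l\le T}\alpha_x(l)^{1/\vartheta}\le CL$. ∎

Let $Z_t=(1,\tilde f_t',z_t')'$. Call fold $j$ *good* if $\|[ZZ']_j\|\le1/20$. On a good fold, $\|S_j-I\|\le1/10$.

**Lemma 2.** *A fold fails to be good with probability at most $CL\epsilon_n$, where $\epsilon_n=n^{-1/\kappa}/\gamma$.*

**Proof of Lemma 2.** We have $\|EZ_tZ_t'\|\le C_0$ for a constant $C_0\ge1$, and $\|Z_t\|_q\le C\gamma^{-1/2}$. Take $l=\lceil n^{1/(1+\vartheta)}\rceil$ and $\Lambda=l^{2\vartheta/q}/\gamma$. Then
$$\Lambda^{1-q/2}\gamma^{-q/2}=\Lambda l^{-\vartheta}\le\epsilon_n,\qquad \Lambda l/n\le C\epsilon_n .$$
Let $\mathcal F_t$ be the information up to date $t$, and set
$$U_t=Z_tZ_t'1\{\|Z_t\|^2\le\Lambda\},\qquad U_t^\circ=E[U_t\mid\mathcal F_{t-l}].$$
The moment bound gives $E\|Z_tZ_t'-U_t\|\le C\epsilon_n$. Apply (A1) with $p=\infty$ to $U_t$ and the $\mathcal F_{t-l}$-measurable matrix $(U_t^\circ-EU_t)/\|U_t^\circ-EU_t\|_F$, with $0/0=0$. This gives
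$$E\|U_t^\circ-EU_t\|_F\le C\Lambda\alpha_x(l)\le C\epsilon_n .$$

Fix a sign and let $u=1/(80C_0)$. Since $\|U_t-U_t^\circ\|\le\Lambda$, $U_t^2\preceq\Lambda U_t$ and $e^x\le1+x+x^2$ on $[-1,1]$,
$$\log E\left[e^{\pm u(U_t-U_t^\circ)/\Lambda}\mid\mathcal F_{t-l}\right]\preceq u^2U_t^\circ/\Lambda .$$
Let $\mathcal I$ be the set of dates of the fold in one residue class modulo $l$, and put
$$Y=\frac u\Lambda\sum_{t\in\mathcal I}\left\{\pm(U_t-U_t^\circ)-uU_t^\circ\right\}.$$
Successive conditional applications of (A2) give $E\operatorname{tr}e^Y\le\operatorname{tr}I$. We remove the dimension by the device of Minsker (2017). Since $\operatorname{tr}U_t\le\Lambda$,
$$E\operatorname{tr}(e^Y-I-Y)\le-E\operatorname{tr}Y\le n .$$
The function $e^x-1-x$ is nonnegative, and it is increasing for $x>0$. Hence $P(\lambda_{\max}(Y)>4\log n)\le Cn^{-3}$.

Take a union bound over both signs and all $l$ classes, and sum over the classes. Outside an event of probability $Cn^{-2}\le C\epsilon_n$,
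$$\|[ZZ']_j\|\le uC_0+\frac{4l\Lambda\log n}{un}+\frac2n\sum_{t\in\text{fold }j}\|U_t^\circ-EU_t\|+\|[ZZ'-U]_j\| .$$
The first term equals $1/80$. The second is at most $CL\epsilon_n$, and the lemma is trivial if it exceeds $1/80$. The last two terms have expectation at most $C\epsilon_n$, so Markov's inequality completes the proof. ∎

Below, $\lambda_i(\cdot)$ denotes the $i$th largest eigenvalue.

**Lemma 3.** *Let $\xi,W_1,\dots,W_s,\chi$ depend on successive time intervals separated by at least $n$ dates. Suppose the vectors $\xi,\chi$ are bounded by $C$ and the matrices satisfy $\|W_j\|\le1$. Then*
$$E(\xi'W_1\cdots W_s\chi)^2\le\sum_i\lambda_i(E\xi\xi')\lambda_i(E\chi\chi')+C(s+1)\alpha_x(n).$$

**Proof of Lemma 3.** Put $\Gamma_0=E\xi\xi'$, $\Gamma_j=E[W_j'\Gamma_{j-1}W_j]$ and $\chi_j=W_{j+1}\cdots W_s\chi$, with $\chi_s=\chi$. The matrices $\xi\xi'$, $W_j'\Gamma_{j-1}W_j$ and $\chi_j\chi_j'$ are uniformly bounded in Frobenius norm. By (A1),
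$$E(\xi'\chi_0)^2=E\langle\xi\xi',\chi_0\chi_0'\rangle=E\langle\Gamma_0,\chi_0\chi_0'\rangle+O(\alpha_x(n)),$$
and, for $j=1,\dots,s$,
$$E\langle\Gamma_{j-1},\chi_{j-1}\chi_{j-1}'\rangle=E\langle W_j'\Gamma_{j-1}W_j,\chi_j\chi_j'\rangle=E\langle\Gamma_j,\chi_j\chi_j'\rangle+O(\alpha_x(n)).$$
It remains to bound $\langle\Gamma_s,E\chi\chi'\rangle$. We have $\Gamma_s=E[W'\Gamma_0W]$, where $W$ is a product of independent copies of $W_1,\dots,W_s$. Since $\|W\|\le1$, we have $\lambda_i(W'\Gamma_0W)\le\lambda_i(\Gamma_0)$. Von Neumann's trace inequality gives the result. ∎

For $c=(c_0,c_1')'\in\mathbb R^{K+1}$, define
$$w_c=V^{-1/2}Gc,\qquad \varphi_{c,t}=c_0+\tilde f_t'c_1,\qquad v_{c,t}=w_c'z_t,\qquad e_{c,t}=\varphi_{c,t}-v_{c,t}.$$
We drop the date when no confusion arises.

**Lemma 4.** *Let $L^8T^{-1/\kappa}\le\gamma\le1$, and let $\mathcal G$ be an event on which all folds are good. Suppose that, for some $a_c,a_d\ge1/2$,*
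$$\|c\|+\|d\|+\|\Sigma^{-a_c}Gc\|+\|\Sigma^{-a_d}Gd\|\le C .$$
*For a critical pair $(a_0,b_0)$, put $H_c=\gamma^{-(a_0-a_c)_+}$, $H_d=\gamma^{-(b_0-a_d)_+}$ and $H=H_cH_d$. Let $\phi^\gamma=v_c\varphi_d+v_d\varphi_c-v_cv_d$. Then, for $k\in\mathcal K$,*
$$c'\hat Q_k(\gamma)d=c'G'V^{-1}Gd+[\phi^\gamma]_k+R_k,$$
*where $\|\phi^\gamma\|_{p_*}\le CH$ and $E|R_k|1_{\mathcal G}\le CH/(L\sqrt T)$. Moreover, $|c'\hat Q_k(\gamma)d|\le C$ on $\mathcal G$. The same statements hold for $d'\hat Q_k(\gamma)c$.*

**Proof of Lemma 4.**

*Moments.* We have $\|w_c\|+\|w_d\|\le C$. By Lemma 1,
$$\|v_c\|_{p(a_0)}\le C\sup_{0<\lambda\le\|\Sigma\|}\frac{\lambda^{1+a_c-a_0}}{\lambda+\gamma}\le CH_c .$$
The same bound holds for $\varphi_c$ and $e_c$. Likewise, $v_d$, $\varphi_d$ and $e_d$ have $L^{p(b_0)}$ norm at most $CH_d$. Hölder's inequality and (4) give $\|\phi^\gamma\|_{p_*}\le CH$.

*Fold scores.* Direct calculation gives
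$$\xi_j^c:=V^{-1/2}\hat G_jc-S_jw_c=[ze_c]_j-[z]_j[e_c]_j .$$
The variable $e_c$ is a linear function of $Z_t$ with a bounded coefficient vector. Hence $|[e_c]_j|+\|\xi_j^c\|\le C$ on a good fold.

Let $\Gamma^c=E[\xi_j^c\xi_j^{c\prime}1\{j\text{ good}\}]$, and let $\Pi$ project on its first $i$ eigenvectors. Lemma 1 and (4) give
$$i\lambda_i(\Gamma^c)\le2E\|[\Pi ze_c]_j\|^2+CE\|[\Pi z]_j\|^2\le C\frac Ln\|\Pi z\|_{p(b_0)}^2H_c^2\le C\frac Ln\,i^{2-2b_0}\gamma^{1-2b_0}H_c^2 .$$
The same bound holds for $\Gamma^d$ with $(b_0,H_c)$ replaced by $(a_0,H_d)$. Since $2a_0+2b_0-2=\kappa>1$,
$$\sum_i\lambda_i(\Gamma^c)\lambda_i(\Gamma^d)\le C\frac{L^2H^2}{n^2}\sum_{i\ge1}(i\gamma)^{-\kappa}\le C\frac{L^2H^2}{n^2\gamma^{\kappa}} . \tag{5}$$

*Solution of the recursion.* Put
$$D^-=V^{1/2}X_k^-c-w_c,\qquad D^+=V^{1/2}X_k^+d-w_d,\qquad \Delta_i^\pm=I-S_{k\pm(4i-2)}^{-1}S_{k\pm4i}.$$
One step of (2) replaces $D^-$ by $\Delta_i^-D^-+S_{k-4i+2}^{-1}\xi_{k-4i}^c$. Therefore
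$$D^-=\sum_{i=1}^L\Delta_1^-\cdots\Delta_{i-1}^-S_{k-4i+2}^{-1}\xi_{k-4i}^c-\Delta_1^-\cdots\Delta_L^-w_c, \tag{6}$$
and likewise
$$D^+=\sum_{i=1}^L\Delta_1^+\cdots\Delta_{i-1}^+S_{k+4i-2}^{-1}\xi_{k+4i}^d-\Delta_1^+\cdots\Delta_L^+w_d . \tag{7}$$
When its two folds are good, $\|\Delta_i^\pm\|\le2/9<1/4$. On $\mathcal G$, we thus have $\|D^\pm\|\le C$, and the last terms of (6) and (7) have norm at most $C4^{-L}\le C/T$.

*Expansion.* Substitution in Step 2 yields the identity
$$c'\hat Q_k(\gamma)d=\left\{w_c'S_kw_d+w_c'\xi_k^d+w_d'\xi_k^c\right\}+\left\{D^{-\prime}\xi_k^d+\xi_k^{c\prime}D^+-D^{-\prime}S_kD^+\right\}. \tag{8}$$
All terms are bounded on $\mathcal G$. The first bracket equals
$$w_c'w_d+[\phi^\gamma]_k-[v_c]_k[v_d]_k-[v_c]_k[e_d]_k-[v_d]_k[e_c]_k .$$
By Lemma 1, each of the last three products has $L^1$ norm at most $CLH/n$.

Insert (6) and (7) in the second bracket of (8). Up to $O(1/T)$ on $\mathcal G$, it is a signed sum of products $\xi_{k-4i}^{c\prime}W_1\cdots W_s\xi_{k+4i'}^d$. There is one product for each $(i,i')\ne(0,0)$ with $0\le i,i'\le L$, and $s\le i+i'+1$. For $i,i'\ge1$, the product is
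$$\xi_{k-4i}^{c\prime}\,S_{k-4i+2}^{-1}\,\Delta_{i-1}^{-\prime}\cdots\Delta_1^{-\prime}\,S_k\,\Delta_1^+\cdots\Delta_{i'-1}^+\,S_{k+4i'-2}^{-1}\,\xi_{k+4i'}^d .$$
For $i=0$, the factors up to and including $S_k$ are replaced by $\xi_k^{c\prime}$. For $i'=0$, the factors from $S_k$ onward are replaced by $\xi_k^d$.

In every product, the factors appear in chronological order and are separated by a whole fold. Multiply each factor by the indicator that its own folds are good. This changes nothing on $\mathcal G$, and the deterministic bounds on the matrix factors now have product at most $C4^{-i-i'}$. By Lemma 3 and (5), the modified product has $L^2$ norm at most
$$C4^{-i-i'}\left\{\frac{LH}{n\gamma^{\kappa/2}}+(i+i'+2)^{1/2}n^{-\vartheta/2}\right\}.$$
Summing over $i$ and $i'$, we obtain
$$E|R_k|1_{\mathcal G}\le C\left(\frac{LH}{n\gamma^{\kappa/2}}+n^{-\vartheta/2}+\frac1T\right)\le\frac{CH}{L\sqrt T}.$$
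The last step uses $n\ge T/(CL^2)$, $\gamma^{-\kappa/2}\le\sqrt T/L^4$ and $\vartheta>1$. Exchanging $(c,a_0)$ with $(d,b_0)$ proves the final assertion. ∎

The next lemma is the classical blocking central limit theorem. We include it because the law may change with $T$.

**Lemma 5.** *Let $Y_t$ be a centered scalar function of $(x_t,f_t)$ with $\|Y_t\|_p\le C$, where $p>2$ and $\sum_l\alpha_x(l)^{1-2/p}<\infty$. If $\sum_lEY_0Y_l\to s^2$ and $n'\to\infty$ with $T$, then $(n')^{-1/2}\sum_{t\le n'}Y_t$ converges in law to $\mathcal N(0,s^2)$, and its variance converges to $s^2$.*

**Proof of Lemma 5.** By (A1), the autocovariances have a fixed summable envelope. This proves the statement on the variance.

Clip $Y_t$ at $\pm R$ and recenter. The normalized sum of the discarded parts has variance at most
$$CR^{2-p}+C\sum_{l\ge1}\min\{R^{2-p},\alpha_x(l)^{1-2/p}\},$$
which tends to zero as $R\to\infty$, uniformly in $T$. It therefore suffices to treat bounded variables, along subsequences on which the variance converges.

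Alternate long blocks of length $k=\lceil\sqrt{n'}\rceil$ with short blocks of length $g=\lceil(n')^\epsilon\rceil$, where $1/(2\vartheta)<\epsilon<1/2$. The short blocks and the incomplete final block contribute variance $o(1)$. The characteristic function of the sum of the long blocks differs from that of independent blocks by $O(\sqrt{n'}\alpha_x(g))=o(1)$. Splitting each ordered quadruple of dates at its largest gap gives
$$E\Big(\sum_{t\le k}Y_t\Big)^4\le Ck^2+Ck\sum_{l\le k}l^2\alpha_x(l)=o(k^3).$$
The fourth moments of the normalized long blocks thus sum to $o(k^2/n')=o(1)$, and Lyapunov's theorem applies. ∎

**Proof of Proposition 1.**

*Consistency of $\hat A$.* In this step we assume only that $L^8T^{-1/\kappa}\le\gamma\to0$. Let $\mathcal G$ be the event that all folds are good for each of $\gamma,2\gamma,\dots,m\gamma$. Lemma 2 gives
$$P(\mathcal G^c)\le CJLn^{-1/\kappa}/\gamma\le CL^{-3}.$$
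The weights in Step 3 sum to one, and partial fractions give
$$\frac1\lambda-\sum_{i=1}^m\frac{(-1)^{i-1}\binom mi}{\lambda+i\gamma}=\frac1\lambda\prod_{i=1}^m\frac{i\gamma}{\lambda+i\gamma}.$$
For $c,d$ as in Lemma 4, the extrapolated regularization bias is therefore at most
$$C\sup_{0<\lambda\le\|\Sigma\|}\lambda^{a_c+a_d-1}\Big(\frac{m\gamma}{\lambda+m\gamma}\Big)^m\le C\gamma^{\min(a_c+a_d-1,m)}. \tag{9}$$
The folds in $\mathcal K$ cover $nL^2\sim T$ consecutive dates. Lemmas 1 and 4 thus give
$$E|c'(\hat Q-Q)d|1_{\mathcal G}\le C\left\{\gamma^{\min(a_c+a_d-1,m)}+H\sqrt{L/T}\right\}. \tag{10}$$
For the entries of $A$, take $a_c=a_d=a$ and any critical pair. Then $H\le\gamma^{-\kappa/2}\le\sqrt T/L^4$, so $\hat A-A\xrightarrow{P}0$, uniformly over the laws considered.

From now on, let $d=(1,-\theta_{HJ}')'$, so that $Gd=\alpha$ and $[0,I_K]Qd=0$. With probability tending to one,
$$\hat\theta-\theta_{HJ}=\hat A^{-1}[0,I_K](\hat Q-Q)d . \tag{11}$$

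*Distribution.* Choose a critical pair with $a_0<a$ and $b_0<b$. Under Assumption 3(i), subtract the same positive number from $\bar a$ and $\bar b$. Under Assumption 3(ii), take $a_0=b_0=1$. Let $c$ select a column of $B$, and take $a_c=a$ and $a_d=b$. Then $H=1$.

Let $v_c^0=\tilde x_t'\Sigma^{-1}Gc$ and $v_d^0=u_t$, and define $\phi^0$ from these in the same way as $\phi^\gamma$. Lemma 1 gives
$$\|v_c-v_c^0\|_{p(a_0)}\le C\sup_{0<\lambda\le\|\Sigma\|}\frac{\gamma\lambda^{a-a_0}}{\lambda+\gamma}\le C\gamma^{\min(a-a_0,1)},$$
and similarly for $d$. Hence $\|\phi^\gamma-\phi^0\|_{p_*}\le C\gamma^\epsilon$ for some $\epsilon>0$. By (3), $\gamma$ decreases at least at a polynomial rate, so
$$\|[\phi^\gamma-\phi^0]_k\|_2\le C\gamma^\epsilon\sqrt{L/n}=o(T^{-1/2}).$$
The variable $\phi^0-E\phi^0$ is the component of $h_t$ selected by $c$. Lemma 4, (9) and (3) now give
$$[0,I_K]\hat Q_kd=[h]_k+\rho_k,\qquad \max_{k\in\mathcal K}E\|\rho_k\|1_{\mathcal G}=o(T^{-1/2}). \tag{12}$$

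By Lemma 1, $\|h_t\|_p\le C$ for $1/p=1/p(\bar a)+1/p(\bar b)$. Here
$$1-2/p=2(\bar a+\bar b-1)(1-2/q)-1 .$$
This number exceeds $1/\vartheta$ under Assumption 3(i) and equals $1-4/q$ under Assumption 3(ii). In both cases $\sum_l\alpha_x(l)^{1-2/p}<\infty$. In particular, the sum of $h_t$ over any set of dates has second moment at most $C$ times the size of that set.

Average (12) over $k$ and use (11). The $o(T)$ dates outside the folds in $\mathcal K$ are negligible, which proves part 1. Part 2 follows from Lemma 5 and the Cramér–Wold device.

For part 3, repeat the argument with $c=d$ and exponents $(b,b)$. Then $\phi^0=2u_ty_t-u_t^2$, whose mean is $-\delta^2$. The conclusion follows from $d'Qd=\delta^2$ and
$$\hat\delta^2=d'\hat Qd-(\hat\theta-\theta_{HJ})'\hat A(\hat\theta-\theta_{HJ})=d'\hat Qd+O_p(1/T).\qquad∎$$

### 7.2 Proof of Proposition 2

Let $\hat A_k$ be the lower right block of $\hat Q_k$. It is bounded on $\mathcal G$ by Lemma 4. By (12),
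$$\hat A\hat g_k=[h]_k+\rho_k-\hat A_k(\hat\theta-\theta_{HJ}).$$
The last two terms are negligible, because
$$\frac n{L^2}\sum_k\|\rho_k\|^2\le nL^2\Big(\frac1{L^2}\sum_k\|\rho_k\|\Big)^2=o_p(1),\qquad n\|\hat\theta-\theta_{HJ}\|^2=O_p(L^{-2}).$$

Fix $v\in\mathbb R^K$ and put $\zeta_k=n(v'[h]_k)^2$. Consider any subsequence along which the long-run variance of $v'h_t$ converges, say to $s^2$. By Lemma 5, $\zeta_k$ converges in law to $s^2\chi^2(1)$ and $E\zeta_k\to s^2$. These variables are therefore uniformly integrable.

For fixed $R$, (A1) shows that the average of $\min(\zeta_k,R)$ over $\mathcal K$ has variance at most $CR^2(L^{-2}+\alpha_x(n))\to0$. Hence $L^{-2}\sum_k\zeta_k\xrightarrow{P}s^2$. Polarization and $\hat A-A\xrightarrow{P}0$ complete the proof. ∎

### 7.3 Proof of Proposition 3

*Upper bound.* If $\bar a+\bar b\ge1+\kappa/2$, choose a critical pair with $a_0\le\bar a$ and $b_0\le\bar b$. Otherwise, choose one with $a_0\ge\bar a$ and $b_0\ge\bar b$. In both cases,
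$$(a_0-a)_++(b_0-b)_+=(1+\kappa/2-\bar a-\bar b)_+=(\eta/2-\sigma)_+ .$$
Since $\eta\ge\kappa$, the value $\gamma=L^8T^{-1/\eta}$ is allowed in (10) and (11). These give, uniformly over $\mathcal P_T$,
$$\|\hat\theta-\theta_{HJ}\|=O_p\left(\gamma^\sigma+\gamma^{-(\eta/2-\sigma)_+}\sqrt{L/T}\right)=O_p\left((L^{8\sigma}+L^{1/2})T^{-\varrho}\right).$$
This proves part 1.

*A family of laws.* We use Le Cam's two-point method with a Markov chain that has rare, long excursions. Davydov (1973) and Doukhan, Massart, and Rio (1994) used chains of this kind to show that mixing conditions in central limit theorems are sharp.

It suffices to take $K=1$ and $N=2$. For the general case, append the same $K-1$ independent standard normal series to both $x_t$ and $f_t$, and append a further $N-K-1$ independent $\mathcal N(0,1/N)$ series to $x_t$.

For small $\tau>0$, put $p=\tau^{1/(1-2/q)}$ and $R=p^{-1/q}$, so that $pR^2=\tau$ and $p^{1+1/\vartheta}=\tau^\kappa$. Let $\pi_\emptyset$ be the point mass at 0. For $0\le\varepsilon\le1$, let $\pi_\varepsilon$ put mass $1-p$ at 0 and $p(1\pm\varepsilon)/2$ at $\pm1$.

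Given one of these laws $\pi$, let $Y_t$ be the stationary chain that is redrawn from $\pi$ with probability $p^{1/\vartheta}$ at each date and otherwise keeps its value. With $(\epsilon_{1t},\epsilon_{2t},\epsilon_{3t})$ i.i.d. $\mathcal N(0,I_3)$ and independent of the chain, define
$$\begin{aligned}
x_{1t}&=\mu_1+\epsilon_{1t},\\
x_{2t}&=\mu_2+\tau_0^{1/2}\epsilon_{2t}+R|Y_t|\epsilon_{3t},\\
f_t&=x_{1t}+g_0\tau_0^{-1/2}\epsilon_{2t}+RY_t\epsilon_{3t},
\end{aligned}$$
where $|\mu_1|,|\mu_2|\le1$, $0<\tau_0\le1$ and $g_0^2\le\tau_0$.

The $q$th moments are bounded because $pR^q=1$. The strong mixing coefficient of a stationary Markov chain is at most the mean total variation distance between its $l$-step and stationary laws. Adding the i.i.d. noise to the state does not change that distance. The mixing coefficients of the data are thus at most
$$(1-p^{1/\vartheta})^l\sum_y\pi(y)(1-\pi(y))\le2p\exp(-lp^{1/\vartheta})\le Cl^{-\vartheta},$$
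so Assumption 1 holds.

Put
$$v=\tau_0+R^2E|Y_t|,\qquad g=g_0+R^2EY_t,\qquad e=\mu_2-g\mu_1 .$$
Then $\Sigma=\operatorname{diag}(1,v)$, $B=(1,g)'$, $A\ge1$ and
$$\theta_{HJ}=\mu_1+\frac{ge}{v+g^2},\qquad \alpha=\frac e{v+g^2}(-g,v)' . \tag{13}$$
The two components of $\alpha$ are bounded by $|e|/\sqrt v$ and $|e|$. Assumption 2 therefore holds whenever
$$v\le1,\qquad |g|\le2v^a,\qquad |e|\le v^b . \tag{14}$$

*Distance between two laws.* Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\mathsf h^2(\pi_0,\pi_\varepsilon)\le2p\varepsilon^2$ and $\mathsf h^2(\pi_\emptyset,\pi_0)\le2p$. For the latter pair, we set $\varepsilon=1$ below.

Consider two members of the family that differ only through such a pair. Reveal the noise, the redrawing dates and the draws. The expected number of draws is at most $1+Tp^{1/\vartheta}$, and $\mathsf h^2$ is subadditive over products. The two laws of the sample thus satisfy
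$$\mathsf h^2\le2p+2T\tau^\kappa\varepsilon^2 .$$
If $T\tau^\kappa\varepsilon^2=1/100$ and $\tau\to0$, their total variation distance is eventually at most $1/5$. Under at least one of the two laws, any estimator then errs by at least half the gap between the two parameter values with probability at least $2/5$.

*Choice of the two laws.* Suppose $\min(a,b)\le1$. Define $\tau$ by $T\tau^\eta=1/100$, take $\tau_0=\tau$, and use the following table.

| Case | $(\mu_1,\mu_2)$ | $g_0$ | Laws of $Y_t$ | $\varepsilon$ | First $(v,g,e)$ | Second $(v,g,e)$ |
|---|---|---|---|---|---|---|
| $a,b\le1$ | $(0,\tau^b)$ | $\tau^a$ | $\pi_\emptyset,\ \pi_0$ | $1$ | $(\tau,\tau^a,\tau^b)$ | $(2\tau,\tau^a,\tau^b)$ |
| $a>1\ge b$ | $(0,\tau^b)$ | $0$ | $\pi_0,\ \pi_\varepsilon$ | $\tau^{a-1}$ | $(2\tau,0,\tau^b)$ | $(2\tau,\tau^a,\tau^b)$ |
| $b>1\ge a$ | $(1,\tau^a)$ | $\tau^a$ | $\pi_0,\ \pi_\varepsilon$ | $\tau^{b-1}$ | $(2\tau,\tau^a,0)$ | $(2\tau,\tau^a+\tau^b,-\tau^b)$ |

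In each row, (14) holds, $\tau^\kappa\varepsilon^2=\tau^\eta$ and $g^2=o(v)$. By (13), the two values of $\theta_{HJ}$ differ by $(1/2+o(1))\tau^{a+b-1}$, which is of order $T^{-\sigma/\eta}$. This proves part 2 when $\varrho<1/2$, since $\min(a,b)<1$ in that case.

When $\varrho=1/2$, take $\pi=\pi_\emptyset$, $\tau_0=1$, $g_0=\mu_2=0$ and $\mu_1\in\{0,1/(10\sqrt T)\}$. This is a Gaussian location problem with $\theta_{HJ}=\mu_1$ and total variation distance below $1/5$. The same argument gives the bound of order $T^{-1/2}$. ∎

### 7.4 Proof of Corollary 1

Part 1 is the case of Assumption 3(ii).

In part 2, a polynomial rate with $\vartheta>q/(q-4)$ gives $\kappa<2$, so Assumption 3(i) holds. Under (1) alone, use the ordinary ridge estimator based on the full-sample moments $\hat G$ and $\hat V=\hat\Sigma+T^{-1/2}I$. The matrix $W=\Sigma^{-1}G$ is bounded, because $\mu=\alpha+B\theta_{HJ}$. Let $\Xi=\hat G-\hat VW$. By (A1) with $p=q/2$, we have $\|\Xi\|+\|\hat V-\Sigma\|=O_p(T^{-1/2})$ uniformly. Since $\|\hat V^{-1}\|\le\sqrt T$,
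$$\hat G'\hat V^{-1}\hat G=W'\hat VW+W'\Xi+\Xi'W+\Xi'\hat V^{-1}\Xi=Q+O_p(T^{-1/2}).$$
The resulting estimator of $\theta_{HJ}$ is uniformly $\sqrt T$-consistent.

In part 3, $\bar a+\bar b<2$. Choose $\vartheta>q/(q-4)$ so close to $q/(q-4)$ that $1+\kappa/2>\bar a+\bar b$. Then $\alpha_x(l)=Ml^{-\vartheta}$ satisfies (1), while $\varrho<1/2$ in Proposition 3. ∎

### 7.5 Proof of Proposition 4

Use the family of Section 7.3 with
$$T\tau^\kappa=1/100,\qquad \tau_0=\tau^{1/\omega},\qquad \mu_1=0,\qquad \mu_2=g_0=\tau .$$

Under $\pi_\emptyset$, the data are i.i.d. Gaussian and $g=e=v^\omega$, so (14) holds with $a=b=\omega$. The moment and mixing exponents may be taken arbitrarily large. Assumption 3(i) then holds because $2\omega>3/2$. By (13), $\theta_{HJ}\sim\tau^{2-1/\omega}$.

Under $\pi_0$, we have $g=e=\tau\le v$, so (14) holds with $a=b=1$. Assumption 3(i) holds because $\kappa<2$. By (13), $0\le\theta_{HJ}\le\tau=o(\tau^{2-1/\omega})$.

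The gap between the two parameter values is of order $T^{-(2-1/\omega)/\kappa}$. This is of larger order than $T^{-1/2}$ because $\kappa>4-2/\omega$. The two laws of the sample are eventually within total variation distance $1/5$, so no estimator is $\sqrt T$-consistent along both sequences. ∎
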